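\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,a4wide}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\tolaw}{\stackrel{\mathcal L}{\to}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}

\title[Proportional limit with correlated layers]{Proportional limit for deep linear neural networks with correlated layers: two thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bassetti, Ladelli and Rotondo proved that a linear network with independent Gaussian layers, and with depth proportional to its width $N$, converges to a mixture of Gaussians governed by a Brownian triangular matrix. We determine how far the independence of the layers can be relaxed. Let the weights have an arbitrary correlation matrix across depth, with smallest eigenvalue $\lambda_N$. If $\lambda_N\ge N^{-1/2}\log^2N$, the same limit holds up to an independent scalar factor. If $N^{1/3}\lambda_N\to\infty$, this factor is asymptotically log-normal with an explicit variance, which gives a necessary and sufficient condition for the original limit. For stationary weights with a white noise component, the condition is ergodicity. We construct examples showing that neither exponent, $1/2$ or $1/3$, can be improved.
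\end{abstract}

\maketitle

\section{Introduction}

Drawing the weights of a neural network at random produces a random function. Its law describes the network before training, and it is the prior in Bayesian inference. When the width $N$ diverges at fixed depth, this law becomes Gaussian \cite{Neal,Lee}. The outputs are then independent, and with a Gaussian likelihood their posterior covariance ignores the labels.

A richer picture appears when the depth $L$ grows with the width and $L/N\to a>0$. Hanin and Nica \cite{HN} showed that the norm of a propagated vector becomes log-normal. Li, Nica and Roy \cite{LNR} described the covariance of several inputs by a diffusion, whose spectrum is studied in \cite{LPNR}. Starting from the Wishart representation of \cite{BGIPR}, Bassetti, Ladelli and Rotondo \cite{BLR} identified the limiting prior and posterior of a linear network with any fixed number of inputs and outputs. Both are mixtures of Gaussians, built from a triangular matrix of iterated Brownian integrals.

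All these results take the layers to be independent. This assumption makes the covariance a Markov chain in the depth variable, and it appears to be the reason for the Brownian limit. It excludes priors in which the layers share a common component or change slowly with depth. For residual networks, dependence across layers is known to affect both the scaling and the limit \cite{MFBV,BNP}. For a linear recurrence that uses one Gaussian matrix at every step, Seleznova \cite{Sel} showed that the signal energy departs from its infinite-width value already at depth of order $\sqrt N$. We are not aware of a limit law for dependent Gaussian layers at depth proportional to the width.

In this paper the weights have an arbitrary correlation matrix $R$ across depth, with smallest eigenvalue $\lambda_N$. We find two thresholds.
\begin{itemize}
\item If $\lambda_N\ge N^{-1/2}\log^2N$, the limit of \cite{BLR} holds, with the same $a$, after division by a random scalar (Proposition \ref{shape}). This covers networks in which the correlation between any two layers tends to one.
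\item If $N^{1/3}\lambda_N\to\infty$, the scalar is asymptotically log-normal, with a variance that is explicit in $R$. The limit of \cite{BLR} holds unchanged exactly when this variance vanishes (Proposition \ref{scale}). For a stationary sequence with a white noise component, this means ergodicity, however slowly the correlations decay (Corollary \ref{ergodic}).
\item The first conclusion can fail when $\lambda_N=sN^{-1/2}$, and the second when $\lambda_N=sN^{-1/3}$, for every constant $s$ (Proposition \ref{examples}).
\end{itemize}

The proofs use several known tools. The expansion of traces over glued polygons is classical, see \cite{MS}. The agreement at leading order between a fixed power of a random matrix and a product of independent copies is known from \cite{AGT,DP}, and the description of the leading pairings by heights appears in \cite{KMRS}. Counting long pairings through reduced diagrams follows the approach of \cite{FS}. We use these tools to control products of up to about $\sqrt N$ layers. To reach depth $N$, we split off a small independent part of each layer and use it to construct a matrix martingale.

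\section{Setting of the problem}

\subsection{Deep linear networks with correlated layers}

Consider a linear network without biases, with input dimension $N_0$, output dimension $D$ and $L\ge2$ hidden layers of width $N$. It maps a matrix of inputs $\mathbf X$ to $N_0^{-1/2}F_N\mathbf X$, where
\[
F_N=\frac{W^{(L)}}{\sqrt N}\cdots\frac{W^{(1)}}{\sqrt N}\,W^{(0)}\in\mathbb R^{D\times N_0}.
\]
We state all results for $F_N$. Put $n=L-1$. The outer matrices $W^{(0)}$ and $W^{(L)}$ have independent standard normal entries, and are independent of each other and of the other layers. The $N\times N$ matrices $W^{(1)},\dots,W^{(n)}$ are centred and jointly Gaussian, with
\begin{equation}\label{prior}
\E\big[W^{(\ell)}_{ij}W^{(m)}_{i'j'}\big]=R_{\ell m}\,\mathbf 1\{i=i',\ j=j'\}.
\end{equation}
Here $R$ is an $n\times n$ correlation matrix, which may depend on $N$. Layer-dependent variances would only multiply $F_N$ by a constant.

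We write $\lambda_N$ for the smallest eigenvalue of $R$. It is the largest fraction of the variance that can be attributed to noise drawn afresh in every layer.

\subsection{The proportional limit for independent layers}

Throughout, $D$ and $N_0$ are fixed and
\begin{equation}\label{regime}
N\to\infty,\qquad L/N\to a\in[0,\infty).
\end{equation}
We use the following result.

\begin{proposition}[{\cite[Propositions 3.1 and 3.2]{BLR}}]\label{BLR}
If $R=\Id$, then $F_N\tolaw F^{(a)}:=V^{(a)}\bZ$. Here $\bZ$ is a $D\times N_0$ matrix of independent standard normals, and $V^{(a)}$ is an independent lower triangular matrix whose law depends only on $a$ and $D$. Its diagonal entries are independent, with $\log V^{(a)}_{ii}\sim\mathcal N(-ai/2,a/2)$, and $V^{(0)}=\Id$.
\end{proposition}

The entries below the diagonal are the iterated Brownian integrals of \cite{BLR}. Their form will not be needed.

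\medskip
{\bf Notation.} We write $|\cdot|$ for the Frobenius norm, $\|\cdot\|$ for the operator norm, $\|Y\|_p=(\E|Y|^p)^{1/p}$, and $\tau=N^{-1}\tr$ for $N\times N$ matrices. The symbol $\preceq$ is the positive semidefinite order. Constants $C$ may change from line to line and never depend on $N$ or on the layer indices.

\section{Main results}

It is instructive to start with one output and with layers that share a common part,
\[
W^{(\ell)}=\sqrt r\,W+\sqrt{1-r}\,\tilde W^{(\ell)},\qquad 0\le r<1,
\]
where the matrices on the right are independent and standard Gaussian. The mean square of the entries of $W$ fluctuates on the scale $1/N$. This fluctuation acts in every layer, so it matters at depth $N$. The results below give $F_N\tolaw e^{Y}\bZ$, where $Y$ is independent of $\bZ$ and
\[
Y\sim\mathcal N\Big(-\frac a2,\ \frac a2+\frac{a^2r^2}{2(1-r^2)}\Big).
\]
Thus, when $a>0$, any $r>0$ changes the limit. With several outputs one might expect the whole matrix $V^{(a)}$ to change. In fact only its scale does.

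\subsection{Prior asymptotics}

\begin{proposition}[the shape]\label{shape}
Assume \eqref{prior}, \eqref{regime} and $\lambda_N\ge N^{-1/2}\log^2N$ for large $N$. Then the network can be realized together with positive random variables $\zeta_N$ such that, for every bounded continuous $\varphi$,
\[
\E\big[\varphi(\zeta_N^{-1/2}F_N)\,\big|\,\zeta_N\big]\to\E\,\varphi(F^{(a)})\quad\text{in probability.}
\]
In particular $F_N/|F_N|\tolaw F^{(a)}/|F^{(a)}|$.
\end{proposition}

To describe the scalar, set
\begin{equation}\label{vN}
v_N=\frac1{N^2}\sum_{\ell\ne m}\ \sum_{i=0}^{n-\ell\vee m}\ \prod_{j=0}^{i}R_{\ell+j,m+j}^2 .
\end{equation}

\begin{proposition}[the scale]\label{scale}
Assume \eqref{prior}, \eqref{regime} and $N^{1/3}\lambda_N\to\infty$.
\begin{itemize}
\item[(i)] If $v_N\to v<\infty$, then
\[
F_N\tolaw e^{\sqrt{v/2}\,\xi}\,F^{(a)},
\]
where $\xi$ is a standard normal independent of $F^{(a)}$.
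\item[(ii)] If $v_N$ does not tend to zero, there are no constants $c_N$ such that $c_NF_N\tolaw F^{(a)}$.
\end{itemize}
Hence the conclusion of Proposition \ref{BLR} holds if and only if $v_N\to0$.
\end{proposition}

In the opening example $v=a^2r^2/(1-r^2)$. In general $|R_{\ell m}|\le1-\lambda_N$ for $\ell\neq m$, so
\begin{equation}\label{vbounds}
\frac1{N^2}\sum_{\ell\ne m}R_{\ell m}^2\le v_N\le\frac1{\lambda_NN^2}\sum_{\ell\ne m}R_{\ell m}^2 .
\end{equation}

\begin{corollary}\label{ergodic}
Let $a>0$ and $R_{\ell m}=\int e^{i(\ell-m)x}\sigma(dx)$, where $\sigma$ is a fixed symmetric probability measure on the circle that dominates a positive multiple of Lebesgue measure. Then $F_N\tolaw F^{(a)}$ if and only if $\sigma$ has no atoms.
\end{corollary}

Absence of atoms is equivalent to ergodicity of the stationary Gaussian sequence with spectral measure $\sigma$, see \cite[Chapter 14]{CFS}. For example, fractional Gaussian noise with any Hurst index in $[1/2,1)$ gives the Brownian limit of \cite{BLR}. The correlation length may also diverge. If $R_{\ell m}=(1-\vartheta_N)^{|\ell-m|}$ with $0<\vartheta_N<1$, then $\lambda_N\ge\vartheta_N/2$ and $v_N\le C/(N\vartheta_N^2)$, so the limit is unchanged whenever $1/\vartheta_N=o(N^{1/3})$.

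\subsection{Optimality of the exponents}

\begin{proposition}\label{examples}
Assume \eqref{regime} with $a>0$, and let $s>0$ be arbitrary.
\begin{itemize}
\item[(i)] Let $D,N_0\ge2$. There are correlation matrices with $\lambda_N=sN^{-1/2}$ for large $N$, such that $c_NF_N\tolaw F^{(a)}$ fails for every choice of random scalars $c_N$. After a suitable random normalization the sequence is tight, and all its limit points are of the form $F^{(a')}$ with $a'>a$.
\item[(ii)] There are correlation matrices with $\lambda_N=sN^{-1/3}$ for large $N$ and $v_N\to0$, such that $(F_N)$ is tight and all its limit points are of the form $e^cF^{(a)}$ with a constant $c\ge ae^{-s}/48$.
\end{itemize}
\end{proposition}

So, as conditions on $\lambda_N$, the hypothesis of Proposition \ref{scale} is optimal, and that of Proposition \ref{shape} is optimal up to the factor $\log^2N$. We do not determine the best logarithmic factor.

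\subsection{Posterior asymptotics}

Proposition \ref{scale}(i) transfers to the posterior as in \cite[Proposition 3.3]{BLR}. Let $\pi_{a,v}$ be the law of $e^{\sqrt{v/2}\,\xi}F^{(a)}$, and let $\mathcal L(F)$ be a bounded, continuous and positive likelihood, for instance a Gaussian one. By Bayes' formula and the definition of weak convergence, the posterior of $F_N$ converges weakly to the probability measure proportional to $\mathcal L(F)\,\pi_{a,v}(dF)$.

Since $\mathcal L>0$, this measure determines $\pi_{a,v}$, and hence $v$ through the variance of $\log|F_{11}|$. The limiting posterior therefore agrees with the one for independent layers only if $v=0$.

\section{Proofs}

\subsection{Preliminary computations}

In this subsection $S$ is any correlation matrix, and $U_1,\dots,U_n$ are such that $(\sqrt N\,U_\ell)_\ell$ has the law \eqref{prior} with $S$ in place of $R$. For $0\le j\le m\le n$ let $U_{j,m}=U_m\cdots U_{j+1}$, with $U_{j,j}=\Id$.

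A \emph{loop} $\gamma$ is a closed nearest-neighbour walk of positive length on the levels $\{0,\dots,n\}$. A step $\ell-1\to\ell$ carries the matrix $U_\ell$, a step $\ell\to\ell-1$ carries $U_\ell^\top$, and both belong to layer $\ell$. Let $T_\gamma$ be the trace of the product of these matrices, with later steps on the left. A \emph{run} is a maximal monotone stretch of the loop, read cyclically.

Draw each loop as a polygon with one side per step, and orient every side towards its higher level. Given a pairing $\pi$ of the sides of $p$ polygons, glue paired sides head to head and tail to tail. This gives a closed surface with an embedded directed graph. Let $h(\pi)$ be the number of edges of this graph minus its number of vertices. Let $S_\pi$ be the product of $S_{\ell m}$ over all pairs, where $\ell$ and $m$ are the layers of the two sides. Wick's formula gives the joint cumulant
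\begin{equation}\label{wick}
\kappa_p(T_{\gamma_1},\dots,T_{\gamma_p})=\sum_{\pi\text{ connected}}S_\pi\,N^{-h(\pi)} .
\end{equation}
Here $|S_\pi|\le1$, and $h(\pi)\ge p-2$ by Euler's formula.

\begin{lemma}\label{count}
Suppose that $\gamma_1,\dots,\gamma_p$ have $2q$ runs in total, each of length at most $k$. Then at most $C_q^{h+2}k^{2h+q+1}$ connected pairings have $h(\pi)=h$.
\end{lemma}

\begin{proof}
Call a corner of a polygon \emph{turning} if it separates two runs. There are $2q$ such corners. A vertex of the glued graph is a class of corners, and its degree is the size of the class. Call the vertex \emph{special} if it contains a turning corner. Any other vertex has equal in-degree and out-degree.

Erase the non-special vertices of degree two, merging their edges into \emph{chains}. Suppose that $\mathsf e$ chains, $\mathsf s$ special vertices and $\mathsf t$ other vertices remain. The latter have degree at least four. Hence $\mathsf e-\mathsf s-\mathsf t=h$ and $2\mathsf e\ge4\mathsf t+2q$, so
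\begin{equation}\label{chains}
\mathsf e\le2h+2\mathsf s-q\le 2h+3q .
\end{equation}
The runs are cut into $2\mathsf e$ segments, and each chain consists of two segments of equal length glued together.

Let $\Gamma$ be the multigraph whose nodes are the runs, with one edge for each chain, joining the runs of its two segments. Suppose that $\Gamma$ has $\mathsf c$ components, and colour each chain by its component. As one goes around a vertex of the glued graph, the colour can change only at a turning corner. A vertex where $i\ge2$ colours meet therefore contains at least $i$ turning corners. Since the glued graph is connected, the sum of $i-1$ over these vertices is at least $\mathsf c-1$. It follows that $2q-\mathsf s\ge\mathsf c-1$.

The lengths of the chains satisfy one linear equation for each run. The matrix of this system is the unsigned incidence matrix of $\Gamma$. A vector in its left kernel takes opposite values at the two ends of every edge, so the rank is at least $2q-\mathsf c$. All lengths are thus determined by $\mathsf f$ of them, where
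\[
\mathsf e-2q\le\mathsf f\le\mathsf e-2q+\mathsf c\le2h+q+2-\mathsf c\le 2h+q+1 .
\]
These $\mathsf f$ lengths are positive with sum at most $qk$, which leaves at most $(qk)^{\mathsf f}/\mathsf f!$ choices.

It remains to choose the number of segments in each run and the pairing of the segments. This can be done in at most $2^{2\mathsf e}(2\mathsf e-1)!!\le8^{\mathsf e}\mathsf e!$ ways. Since $\mathsf e!/\mathsf f!\le\mathsf e^{2q}$, summing over $\mathsf e\le2h+3q$ proves the lemma.
\end{proof}

Suppose that $k^2/N$ is below a small constant depending on $q$. For each fixed $h_0$, the terms of \eqref{wick} with $h\ge h_0$ then have total absolute value at most
\begin{equation}\label{tail}
Ck^{q+1}(k^2/N)^{h_0}.
\end{equation}
Now take a single loop $\gamma$ with $2q$ runs of length at most $k$. Its cumulant of order $i\ge2$ is at most $Ck^{iq+1}\le C(k^{q+1/2})^i$ in absolute value. Expressing centred moments through cumulants, we get, for even $p$,
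\begin{equation}\label{conc}
|\E T_\gamma|\le CNk^{q-1},\qquad\|T_\gamma-\E T_\gamma\|_p\le Ck^{q+1/2}.
\end{equation}
Here $C$ and the required smallness of $k^2/N$ depend only on $p$ and $q$.

For $j\le\ell\le m\wedge m'$ define
\[
\delta_{j,m}=\tau(U_{j,m}^\top U_{j,m})-1,\qquad
\theta_{j,\ell,m,m'}=\tau(U_{j,m}^\top U_{\ell,m}U_{\ell,m'}^\top U_{j,m'}).
\]
These correspond to the loops $j\to m\to j$ and $j\to m'\to\ell\to m\to j$. We also write $\delta_I=\delta_{j,m}$ for the interval of layers $I=\{j+1,\dots,m\}$. If $J,J'$ are nonempty intervals of equal length, with $i$-th elements $J_i,J_i'$, put $S_{J,J'}=\prod_iS_{J_iJ'_i}$.

\begin{lemma}\label{low}
Suppose that all runs involved have length at most $k$, and that $k^2/N$ is below a small absolute constant. Then:
\begin{itemize}
\item[(a)] $\E\theta_{j,\ell,m,m'}=1+(m\wedge m')-\ell+O(k^3/N)$. The main term is the contribution of the pairings with $h=-1$.
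\item[(b)] $|\E\delta_I|\le k^4/(24N^2)+O(k^3/N^2+k^6/N^3)$.
\item[(c)] $\mathrm{Cov}(\delta_I,\delta_{I'})=2N^{-2}\sum S_{J,J'}^2+O(k^5/N^3)$, where the sum is over nonempty intervals $J\subset I$ and $J'\subset I'$ of equal length.
\item[(d)] The loop $0\to k\to0$ has at least $\binom{k-1}4$ pairings with $h=1$. The loop $0\to k\to0\to k\to0$ has at least $\frac7{60}k^5-O(k^4)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For a single loop, $h=-1$ means that the glued graph is a tree. A leaf is a turning corner whose two sides are glued to each other, and these sides belong to the same layer. Deleting them and iterating, we see that only sides of equal layers are paired. So $S_\pi=1$.

A loop with two runs thus has exactly one tree. In the loop of $\theta_{j,\ell,m,m'}$, the layers $\ell+1,\dots,m\wedge m'$ occur four times and the others twice. Each of the former is glued either around the two peaks or around the two valleys, and if it is glued around the peaks, so are all higher ones. This gives $1+(m\wedge m')-\ell$ trees. Now use \eqref{tail} with $h_0=0$.

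(b) We may assume $|I|=k$. We first show that no pairing has $h=0$. The two runs are directed walks of length $k$ with common endpoints, and together they cover every edge twice. Comparing in-degrees and out-degrees, the glued graph has an Euler trail between these endpoints. If $h=0$, this trail repeats exactly one vertex, so the graph is a directed path with one directed cycle attached at a vertex. There is then only one directed walk of length $k$ between the endpoints. Both runs follow it, so $\pi$ pairs sides of equal layers. But that pairing has $h=-1$.

Next let $h=1$. By the proof of Lemma \ref{count}, all but $O(k^3)$ of these pairings have $\mathsf f=4$. By \eqref{chains}, this forces $\mathsf e=5$, two special vertices of degree one, and an incidence matrix of rank one. Hence every chain joins the two runs. The second run is then a rearrangement of the five segments of the first. It keeps the first and last segments in place, and no segment is followed by its original successor. The only such order is $1,4,3,2,5$. It does have $h=1$, and it gives $\binom{k-1}{4}$ pairings. Now use \eqref{tail} with $h_0=2$.

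(c) For two loops, $h=0$ means that the surface is a sphere with two faces. The graph has one cycle, which separates the faces. Deleting leaves as in (a) shortens $I$ and $I'$ at their ends, until we reach nonempty intervals $J,J'$ whose polygons are glued to each other along the cycle. Thus $|J|=|J'|$. Exactly two such gluings respect the orientations, and each has weight $S_{J,J'}^2$. Now use \eqref{tail} with $h_0=1$.

(d) The first count was obtained in (b). For the second, view the two ascending runs as disjoint directed paths $P_1,P_2$ of length $k$. Choose three disjoint pairs of interior vertices. Walk forward from the start of each path, and on reaching a chosen vertex jump to its partner and continue. Suppose that each of the two walks has length $k$ and stops at the end of the other path. Then the walks use every edge once, and gluing the two descending runs along them gives a pairing with $2k$ edges and $2k+2-3$ vertices. So $h=1$. Different choices give different pairings, and we exhibit two disjoint families of choices.

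In the first family, two interlaced pairs lie on one path and rearrange it in the order $1,4,3,2,5$. The third pair joins the vertex reached after $i$ steps of the rearranged path to the vertex at height $i$ of the other path. This gives at least $2\binom{k-1}4(k-5)=k^5/12-O(k^4)$ choices.

In the second family, heights $x_1<x_2<x_3$ on $P_1$ are paired in order with heights $x_1'<x_2'<x_3'$ on $P_2$. The walks have length $k$ when $x_1-x_2+x_3=x_1'-x_2'+x_3'$. Summing over the common value $i$ gives $\sum_{i=1}^{k-1}(i-1)^2(k-i-1)^2=k^5/30-O(k^4)$ choices.
\end{proof}

\subsection{Splitting off an independent component}

From here to the end of Section \ref{secscale}, $N$ is large and $\lambda_N\ge N^{-1/2}\log^2N$. Put
\[
\eps=\lambda_N/2,\qquad\rho=1-\eps,\qquad k=\lceil100\,\eps^{-1}\log N\rceil .
\]
Then
\begin{equation}\label{sizes}
\rho\ge\tfrac12,\qquad\rho^k\le N^{-100},\qquad\eps k\le C\log N,\qquad k\le C\sqrt N/\log N .
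\end{equation}
The matrix $S=(R-\eps\Id)/\rho$ is a correlation matrix, so we may realize the weights as
\[
W^{(\ell)}/\sqrt N=M_\ell+\sqrt\eps\,G_\ell,\qquad M_\ell=\sqrt\rho\,U_\ell .
\]
Here $U=(U_\ell)_\ell$ is as in the previous subsection, and the $G_\ell$ are independent of $U$ and of each other, with independent $\mathcal N(0,1/N)$ entries. Write $M_{j,m}=\rho^{(m-j)/2}U_{j,m}$. Let
\[
\eta=C_1k^4N^{-2}+k^{3/2}N^{-19/20},
\]
with $C_1$ a large absolute constant. By \eqref{sizes}, $\eta\log N\to0$.

\begin{lemma}\label{good}
With probability tending to one, $U$ satisfies:
\begin{itemize}
\item[(G1)] $|\delta_{j,m}|\le\eta$ whenever $m-j\le3k$;
\item[(G2)] $\eps\,|\theta_{j,\ell,m,m'}-(1+(m\wedge m')-\ell)|\le C/\log N$ whenever $(m\vee m')-j\le3k$;
\item[(G3)] $\|M_{j,m}\|^2\le kN^{1/20}\rho^{(m-j)/2}$ for all $j\le m$.
\end{itemize}
\end{lemma}

\begin{proof}
There are $O(N^4)$ loops in (G1) and (G2). By \eqref{conc} with $p=100$, with probability $1-O(1/N)$ each of them satisfies $|T_\gamma-\E T_\gamma|/N\le k^{q+1/2}N^{-19/20}$. Lemma \ref{low}(a),(b) and \eqref{sizes} then give (G1) and (G2).

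For $m-j\le3k$, the first bound in \eqref{conc} gives $\E\tr[(U_{j,m}^\top U_{j,m})^{100}]\le CNk^{99}$. So with probability tending to one, $\|U_{j,m}\|^2\le kN^{1/20}\le N$ for all such $j,m$. A longer interval can be cut into at most $2(m-j)/k$ pieces of length at most $k$. For it, $\|U_{j,m}\|^2\le N^{2(m-j)/k}\le\rho^{-(m-j)/50}$. This proves (G3).
\end{proof}

Fix $U$ satisfying (G1)--(G3). All estimates below are uniform in such $U$ and in the layer indices. Define backwards in depth
\begin{equation}\label{Arec}
A_n=\Id,\qquad z_\ell=\tau(A_\ell),\qquad A_{\ell-1}=M_\ell^\top A_\ell M_\ell+\eps z_\ell\Id,\qquad\zeta_N=z_0 .
\end{equation}
Set $\eps_\ell=\eps$ for $1\le\ell\le n$, and $\eps_0=\eps_{n+1}=z_{n+1}=1$. The numbers $p_{\ell,m}=\eps_{m+1}\rho^{m-\ell}$, for $\ell\le m\le n$, form a probability distribution that gives mass $\rho^i$ to $\{m\ge\ell+i\}$ when $i\le n-\ell$. Iterating \eqref{Arec},
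\begin{equation}\label{Asum}
A_\ell=\sum_{m=\ell}^np_{\ell,m}\,z_{m+1}\,U_{\ell,m}^\top U_{\ell,m}.
\end{equation}
Let $y_\ell=\sum_mp_{\ell,m}z_{m+1}$, $u_\ell=z_\ell/y_\ell-1$ and $y_{-1}=\zeta_N$. Then $y_n=1$, and for $0\le\ell\le n$,
\begin{equation}\label{yrec}
y_{\ell-1}=(1+\eps_\ell u_\ell)\,y_\ell,\qquad u_\ell=\sum_{m=\ell}^np_{\ell,m}\frac{z_{m+1}}{y_\ell}\,\delta_{\ell,m}.
\end{equation}

\begin{lemma}\label{slow}
For $0\le\ell,m\le n$:
\begin{itemize}
\item[(a)] $|u_\ell|\le2\eta$ and $y_m/y_\ell\le\rho^{-|m-\ell|/4}$;
\item[(b)] $y_{m-1}/y_\ell$ and $z_{m+1}/y_\ell$ equal $1+O(\eta\log N)$ if $|m-\ell|\le3k$;
\item[(c)] $\sum_{m>\ell+k}p_{\ell,m}z_{m+1}(1+\|U_{\ell,m}\|^2)\le N^{-20}y_\ell$;
\item[(d)] $\|A_\ell\|\le CkN^{1/20}y_\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $u_n=0$. Suppose that $|u_m|\le2\eta$ for all $m>\ell$. Since $1-2\eps\eta\ge\rho^{1/4}$, \eqref{yrec} gives $z_{m+1}\le C\rho^{-(m-\ell)/4}y_\ell$ for $m\ge\ell$. By (G3), the sum in (c) is at most $CNy_\ell\sum_{i>k}\rho^{i/4}\le N^{-20}y_\ell$. Then (G1) and \eqref{yrec} give $|u_\ell|\le\eta+N^{-20}\le2\eta$.

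By backward induction, (c) and the bound on $u_\ell$ hold for all $\ell$. The rest of (a), and (b), follow from \eqref{yrec} and \eqref{sizes}. Finally, (d) follows from \eqref{Asum}, (G3) and $\sum_m\eps_{m+1}\rho^{(m-\ell)/4}\le C$.
\end{proof}

\subsection{Proof of Proposition \ref{shape}}

In this subsection expectations are conditional on $U$. Let
\[
H_0=W^{(0)}/\sqrt N,\qquad H_\ell=(M_\ell+\sqrt\eps\,G_\ell)H_{\ell-1},\qquad K_\ell=H_\ell^\top H_\ell,
\]
and let $\CF_\ell$ be generated by $H_0,\dots,H_\ell$. Given $\CF_{\ell-1}$, the matrix $H_\ell$ is distributed as
\begin{equation}\label{step}
M_\ell H_{\ell-1}+\sqrt{\eps_\ell}\;gK_{\ell-1}^{1/2},
\end{equation}
where $g$ is $N\times N_0$ with independent $\mathcal N(0,1/N)$ entries. This also holds for $\ell=0$, with the first term equal to zero and $K_{-1}=\Id$. By \eqref{Arec} and Lemma \ref{quad},
\[
\CK_\ell=\zeta_N^{-1}H_\ell^\top A_\ell H_\ell,\qquad0\le\ell\le n,
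\]
is a martingale. Moreover $\zeta_N^{-1/2}F_N=\zeta_N^{-1/2}W^{(L)}H_n$ has the law of $\bZ\CK_n^{1/2}$.

To find the conditional variance of the increments, we show that three quadratic forms in $H_\ell$ are all close to multiples of one moving average. Define
\[
\hat K_j=\frac{y_j}{\zeta_N}K_j,\qquad\bar K_\ell=\sum_{j=0}^\ell\eps_j\rho^{\ell-j}\hat K_{j-1},\qquad\mu_\ell=\max_{-1\le j<\ell}\|\hat K_j\|_4 .
\]
The weights in $\bar K_\ell$ sum to one, and $\bar K_0=\hat K_{-1}=\Id$. Define also
\[
\alpha_\ell=\sum_{m,m'}p_{\ell,m}p_{\ell,m'}\big(1+(m\wedge m')-\ell\big)=\sum_{i=0}^{n-\ell}\rho^{2i}\le\frac1\eps .
\]
Inserting \eqref{Asum} twice, and using (G2), (G3) and Lemma \ref{slow}, we obtain
\begin{equation}\label{Asquare}
\eps\,y_\ell^{-2}\,\tau(M_{j,\ell}^\top A_\ell^2M_{j,\ell})=(\eps\alpha_\ell+o(1))\rho^{\ell-j}+O(N^{-10}),\qquad0\le\ell-j\le k+1 .
\end{equation}

\begin{lemma}\label{equil}
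Let $(B,\beta)$ be one of the pairs
\[
(y_\ell\Id,\ 1),\qquad(A_\ell,\ 1),\qquad\big(\eps y_\ell^{-1}M_{\ell+1}^\top A_{\ell+1}^2M_{\ell+1},\ \eps\rho\,\alpha_{\ell+1}\big),
\]
the last one for $\ell<n$. Then $\|\zeta_N^{-1}H_\ell^\top BH_\ell-\beta\bar K_\ell\|_4=o(1)\,\mu_\ell$.
\end{lemma}

\begin{proof}
For $0\le j\le\ell$ let $B_j=M_{j,\ell}^\top BM_{j,\ell}$ and $b_j=\tau(B_j)/y_{j-1}$. We claim that
\begin{equation}\label{twosums}
\sum_{j=0}^\ell\frac{\eps_j\|B_j\|}{Ny_{j-1}}=o(1),\qquad\sum_{j=0}^\ell\eps_j\,|b_j-\beta\rho^{\ell-j}|=o(1).
\end{equation}

First, $\|B_j\|\le CN^{3/5}y_j$ in all three cases. For the first pair this follows from (G3) and Lemma \ref{slow}(a). For the second, \eqref{Arec} gives $B_j\preceq A_j$, and Lemma \ref{slow}(d) applies. For the third, $B_j\preceq\eps y_\ell^{-1}\|A_{\ell+1}\|A_j$, whose norm is at most $C\eps k^2N^{1/10}y_j\le CN^{3/5}y_j$ by \eqref{sizes}. Hence the terms with $\ell-j\le k$ contribute $O(N^{-2/5}\log N)$ to the first sum.

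For the same terms, $b_j=(\beta+o(1))\rho^{\ell-j}+O(N^{-10})$. By Lemma \ref{slow}, this follows from (G1) for the first pair, from (G1) and \eqref{Asum} for the second, and from \eqref{Asquare} at level $\ell+1$ for the third. Finally, $\|B_j\|\le\|M_{j,\ell}\|^2\|B\|\le CN^2\rho^{(\ell-j)/4}y_j$, so the terms with $\ell-j>k$ contribute $O(N^{-10})$ to both sums. This proves \eqref{twosums}.

Now let $Y_j=\zeta_N^{-1}H_j^\top B_jH_j$ and $Y_{-1}=0$. Since $M_j^\top B_jM_j=B_{j-1}$, \eqref{step} and Lemma \ref{quad} give
\[
Y_j=Y_{j-1}+\eps_jb_j\hat K_{j-1}+\Xi_j,
\]
where the $\Xi_j$ are martingale differences. Using $B_j^2\preceq\|B_j\|B_j$ in \eqref{fourth}, and then the Cauchy--Schwarz inequality,
\[
\|\Xi_j\|_4^2\le C\,\frac{\eps_j\|B_j\|}{Ny_{j-1}}\,\mu_\ell\,\big(\|Y_{j-1}\|_4+\eps_jb_j\mu_\ell\big).
\]
Put $Y^*=\max_{j\le\ell}\|Y_j\|_4<\infty$. By \eqref{twosums} we have $\sum_j\eps_jb_j\le2$. By \eqref{twosums} and \eqref{burk}, every partial sum of the $\Xi_j$ has $L^4$ norm at most $o(1)\sqrt{\mu_\ell(Y^*+\mu_\ell)}$. Therefore
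\[
Y^*\le2\mu_\ell+o(1)\sqrt{\mu_\ell(Y^*+\mu_\ell)},
\]
which gives $Y^*\le3\mu_\ell$. It follows that $\|Y_\ell-\sum_j\eps_jb_j\hat K_{j-1}\|_4=o(1)\mu_\ell$, and the second estimate in \eqref{twosums} completes the proof.
\end{proof}

We now check the hypotheses of Lemma \ref{compare} with $\bar n=n$ and $\nu=N$. The first two cases of Lemma \ref{equil} give $\|\CK_0-\Id\|_4\to0$ and $\|\hat K_\ell-\CK_\ell\|_4=o(1)\mu_\ell$. Hence
\begin{equation}\label{mu}
\mu_{\ell+1}\le C\big(1+\max_{j\le\ell}\|\CK_j\|_4\big).
\end{equation}
Let $\Delta_{\ell+1}=\CK_{\ell+1}-\CK_\ell$, and let $\tilde K_\ell=\zeta_N^{-1}H_\ell^\top BH_\ell$ for the third matrix $B$ of Lemma \ref{equil}. For symmetric $\Theta$, \eqref{variance} reads
\begin{equation}\label{condvar}
\E\big[(\tr\Theta\Delta_{\ell+1})^2\,\big|\,\CF_\ell\big]
=\frac4N\tr(\Theta\hat K_\ell\Theta\tilde K_\ell)+\frac2N\,\frac{\eps^2\tau(A_{\ell+1}^2)}{y_\ell^2}\,\tr(\Theta\hat K_\ell\Theta\hat K_\ell).
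\end{equation}
By \eqref{Asquare}, $\eps^2\tau(A_{\ell+1}^2)/y_\ell^2=\eps^2\alpha_{\ell+1}+o(1)$, which is bounded. So \eqref{fourth} and Lemma \ref{equil} give $\|\Delta_{\ell+1}\|_4\le CN^{-1/2}\mu_{\ell+1}$. Together with \eqref{mu}, this proves \eqref{H1}. By the first part of Lemma \ref{compare} and \eqref{mu}, the $\mu_\ell$ are uniformly bounded.

Lemma \ref{equil} now shows that $\hat K_\ell-\CK_\ell$ and $\tilde K_\ell-\eps\rho\,\alpha_{\ell+1}\CK_\ell$ tend to zero in $L^4$. Thus \eqref{condvar} equals
\[
\frac2N\,(2\eps\rho+\eps^2)\,\alpha_{\ell+1}\,\tr(\Theta\CK_\ell\Theta\CK_\ell),
\]
up to an error whose supremum over $|\Theta|\le1$ has expectation $o(1/N)$. Since $2\eps\rho+\eps^2=1-\rho^2$,
\[
(2\eps\rho+\eps^2)\,\alpha_{\ell+1}=1-\rho^{2(n-\ell)},\qquad\frac1N\sum_{\ell<n}\rho^{2(n-\ell)}\le\frac1{N\eps}\to0 .
\]
This proves \eqref{H2}.

By Lemma \ref{compare}, the conditional law of $\zeta_N^{-1/2}F_N$ converges to the law of $F^{(a)}$ along every sequence of realizations of $U$ satisfying (G1)--(G3). Since $\zeta_N$ is a function of $U$, Lemma \ref{good} gives the proposition. \qed

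\subsection{Proofs of Proposition \ref{scale} and Corollary \ref{ergodic}}\label{secscale}

Assume that $N\eps^3\to\infty$, so that $k\le N^{1/3}\log N$ for large $N$. For $I=\{\ell+1,\dots,m\}$ put $w_I=\eps_\ell\,p_{\ell,m}$, and let
\[
\Sigma_N=\sum_{1\le|I|\le k}w_I\,\delta_I .
\]
By \eqref{yrec}, $\log\zeta_N=\sum_{\ell=0}^n\log(1+\eps_\ell u_\ell)$. Under (G1)--(G3), Lemma \ref{slow} gives
\[
u_\ell=\sum_{m\le\ell+k}p_{\ell,m}\delta_{\ell,m}+O(\eta^2\log N).
\]
Since $\sum_\ell\eps_\ell\le CN\eps$, with probability tending to one
\begin{equation}\label{linear}
|\log\zeta_N-\Sigma_N|\le CN\eps\eta^2\log N\le C\big(k^7N^{-3}+k^2N^{-9/10}\big)\log^2N\to0 .
\end{equation}

We compute the cumulants of $\Sigma_N$, with no conditioning on $U$. The geometric weights satisfy
\begin{equation}\label{weights}
\sum_Iw_I|I|^i\le C_iN\eps^{1-i}\quad(i\ge0),\qquad\sum_{I\supset J}w_I=\rho^{|J|},
\end{equation}
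where $I$ ranges over nonempty intervals of all lengths. By Lemma \ref{low}(b),
\[
|\E\Sigma_N|\le CN^{-2}\sum_Iw_I|I|^4\le C/(N\eps^3).
\]
For $p\ge3$, apply \eqref{tail} with $q=p$ and $h_0=p-2$ to get
\[
|\kappa_p(\delta_{I_1},\dots,\delta_{I_p})|\le CN^{2-2p}\sum_{i=1}^p|I_i|^{3p-3}.
\]
By \eqref{weights}, the $p$-th cumulant of $\Sigma_N$ is therefore $O(\eps^{-1}(N\eps^2)^{2-p})=O(1/(N\eps^3))$.

For the variance we use Lemma \ref{low}(c). By \eqref{weights}, its error term contributes $O(1/(N\eps^3))$. In the main term we may drop the restriction $|I|,|I'|\le k$, because the longer intervals have total weight at most $(n+1)\rho^k$ and there are at most $n^3$ pairs $(J,J')$. Hence
\[
\Var\,\Sigma_N=\frac2{N^2}\sum_{|J|=|J'|}\rho^{2|J|}S_{J,J'}^2+o(1).
\]
The terms with $J=J'$ contribute $O(1/(N\eps))$. Since $\rho S_{\ell m}=R_{\ell m}$ for $\ell\ne m$, the other terms add up to $2v_N$. In summary, $\Var\,\Sigma_N=2v_N+o(1)$, and every other cumulant tends to zero.

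If $v_N\to v<\infty$, the method of moments and \eqref{linear} give $\log\zeta_N\tolaw\mathcal N(0,2v)$. With Proposition \ref{shape}, this proves (i).

For (ii), pass to a subsequence along which $v_N\to v\in(0,\infty]$. Let $\psi$ be the characteristic function of $\log|F^{(a)}_{11}|$. If $v<\infty$, then for any $c_N\neq0$ the characteristic function of $\log|c_N(F_N)_{11}|$ has modulus tending to $e^{-vt^2/4}|\psi(t)|$. This differs from $|\psi(t)|$ for small $t\ne0$. If $v=\infty$, the same cumulant bounds give $(2v_N)^{-1/2}\log\zeta_N\tolaw\mathcal N(0,1)$, while $\log|(F_N)_{11}|-\frac12\log\zeta_N$ is tight. So $\log|c_N(F_N)_{11}|$ is not tight. This proves Proposition \ref{scale}.

In Corollary \ref{ergodic}, $\lambda_N$ is bounded away from zero. By dominated convergence, as in Wiener's lemma,
\[
\frac1{n^2}\sum_{\ell,m}R_{\ell m}^2=\iint\Big|\frac1n\sum_{\ell=1}^ne^{i\ell(x-x')}\Big|^2\sigma(dx)\,\sigma(dx')\to\sum_x\sigma(\{x\})^2 .
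\]
The corollary follows from \eqref{vbounds} and Proposition \ref{scale}. \qed

\subsection{Proof of Proposition \ref{examples}}

Both examples use the same construction, with new parameters $k$ and $\lambda$:
\[
\text{(i)}\quad k=\lfloor t\sqrt N\rfloor,\ \ \lambda=sN^{-1/2};\qquad\qquad\text{(ii)}\quad k=\lfloor N^{1/3}\rfloor,\ \ \lambda=sN^{-1/3}.
\]
The constant $t>0$ will be chosen small. In particular, Lemma \ref{low} applies, and so does \eqref{conc} with $p=4$ and $q\le2$.

Let $\bar n=\lfloor n/(k+1)\rfloor$, and divide the last $\bar n(k+1)$ square layers into $\bar n$ consecutive groups of size $k+1$. In each group, give the last $k$ layers pairwise correlation $1-\lambda$. All other off-diagonal entries of $R$ are zero. Then $\lambda_N=\lambda$.

Let $\Pi_b$ be the product of the $k$ correlated matrices $W^{(\ell)}/\sqrt N$ of group $b$, and let $\Lambda_b=\Pi_b^\top\Pi_b$. The $\Lambda_b$ are independent and identically distributed. Put
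\[
m_1=\E\tau(\Lambda_1),\qquad m_2=\E\tau(\Lambda_1^2),\qquad\nu=\lfloor Nm_1^2/m_2\rfloor,\qquad\zeta_N=\prod_{b=1}^{\bar n}\tau(\Lambda_b).
\]
We use Lemma \ref{low} with $S=R$. All terms in \eqref{wick} are now nonnegative, so
\begin{gather}
(1-\lambda)^k\binom{k-1}4\frac1{N^2}\le m_1-1\le\frac{k^4}{24N^2}+O\Big(\frac{k^3}{N^2}+\frac{k^6}{N^3}\Big),\label{m1}\\
(1-\lambda)^{2k}\,\frac{\frac7{60}k^5-O(k^4)}{N^2}\le m_2-(k+1)\le\frac{Ck^3}N .\label{m2}
\end{gather}
In particular $\nu\to\infty$, and
\begin{equation}\label{effdepth}
\frac{\bar n}\nu=(a+o(1))\,\frac{m_2}{km_1^2}
\end{equation}
is bounded. By \eqref{conc}, both $\tau(\Lambda_b)/m_1-1$ and $\tau(\Lambda_b^2)/m_2-1$ have fourth moment $O(k^6/N^4)$. Since $\bar nk^6/N^4\to0$, they tend to zero in probability uniformly in $b$.

Condition on the correlated layers. Let $\CK_b$ be the Gram matrix $H^\top H$ at the end of group $b$, divided by $\tau(\Lambda_1)\cdots\tau(\Lambda_b)$, and let $\CK_0$ be the Gram matrix just before the first group. The first layer of each group is independent of all other layers. So, given the past, $\CK_b$ is distributed as $\CK_{b-1}^{1/2}g^\top\Lambda_bg\,\CK_{b-1}^{1/2}/\tau(\Lambda_b)$. By Lemma \ref{quad}, $(\CK_b)$ is a martingale, and the conditional variance of $\tr\Theta\CK_b$ is
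\[
\frac{2\tau(\Lambda_b^2)}{N\tau(\Lambda_b)^2}\tr(\Theta\CK_{b-1}\Theta\CK_{b-1})=\frac{2+o(1)}\nu\tr(\Theta\CK_{b-1}\Theta\CK_{b-1}),
\]
uniformly in $b$ on an event of probability tending to one. At most $k$ square layers precede the first group, and they are independent, so \eqref{fourth} and \eqref{burk} give $\|\CK_0-\Id\|_4^2\le Ck/N$. Using \eqref{fourth} again, \eqref{H1} holds, and then so does \eqref{H2}. By Lemma \ref{compare},
\begin{equation}\label{blocklimit}
\zeta_N^{-1/2}F_N\tolaw F^{(a')}\quad\text{along any subsequence on which }\bar n/\nu\to a'.
\end{equation}

In case (i), \eqref{m1} and \eqref{m2} give
\[
\liminf_{N\to\infty}\frac{m_2}{km_1^2}\ge\frac{1+\frac7{60}e^{-2st}t^4}{(1+\frac1{24}t^4+Ct^6)^2}=1+\frac{t^4}{30}+o(t^4)\qquad(t\to0).
\]
Fix $t$ so that this exceeds one. By \eqref{effdepth}, every $a'$ in \eqref{blocklimit} is larger than $a$.

No other scalar normalization can remove this difference. Indeed, the function
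\[
\Phi(F)=\log\frac{|F_{11}F_{22}-F_{12}F_{21}|}{F_{11}^2}
\]
is invariant under multiplication by nonzero scalars, and it is almost surely continuous at each $F^{(a')}$. By triangularity, $\Phi(F^{(a')})=\log(V^{(a')}_{22}/V^{(a')}_{11})+\Phi(\bZ)$, which has finite mean $\E\Phi(\bZ)-a'/2$. So $\Phi(F_N)$ does not converge in law to $\Phi(F^{(a)})$. This proves (i).

In case (ii), $m_2/(km_1^2)\to1$, so \eqref{blocklimit} holds with $a'=a$. Each group contributes at most $k^3$ nonzero terms to \eqref{vN}, so $v_N\le\bar nk^3/N^2\to0$. By \eqref{conc} and \eqref{m1},
\[
\bar n\,\E(\tau(\Lambda_1)-1)^2\le C(k^2/N+k^7/N^3)\to0 .
\]
Expanding the logarithm and using independence, $\log\zeta_N-\bar n(m_1-1)\to0$ in probability. By \eqref{m1}, the sequence $\bar n(m_1-1)$ is bounded and its lower limit is at least $ae^{-s}/24$. This proves (ii). \qed

\appendix

\section{Gaussian quadratic forms}

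\begin{lemma}\label{quad}
Let $P$ be a symmetric $N\times N$ matrix, $\bar H$ an $N\times N_0$ matrix, $K\succeq0$ an $N_0\times N_0$ matrix and $\eps>0$. Let $H=\bar H+\sqrt\eps\,gK^{1/2}$, where $g$ has independent $\mathcal N(0,1/N)$ entries. Then $\Xi=H^\top PH-\bar H^\top P\bar H-\eps\tau(P)K$ is centred, and for symmetric $\Theta$,
\begin{gather}
\E(\tr\Theta\Xi)^2=\frac{4\eps}N\tr(\Theta K\Theta\,\bar H^\top P^2\bar H)+\frac{2\eps^2}N\tau(P^2)\tr(\Theta K\Theta K),\label{variance}\\
\|\Xi\|_4^2\le\frac CN\big(\eps\,|K|\,|\bar H^\top P^2\bar H|+\eps^2\tau(P^2)|K|^2\big).\label{fourth}
\end{gather}
\end{lemma}

\begin{proof}
The variable $\tr\Theta\Xi$ is the sum of the linear form $2\sqrt\eps\tr(K^{1/2}\Theta\bar H^\top Pg)$ and of the centred quadratic form in $g$ with matrix $\eps\,(K^{1/2}\Theta K^{1/2})\otimes P$. These are uncorrelated, and their variances are the two terms of \eqref{variance}. The bound \eqref{fourth} follows entry by entry, since the $L^4$ and $L^2$ norms of Gaussian polynomials of degree two are comparable with an absolute constant.
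\end{proof}

\section{A comparison of matrix martingales}

By the inequalities of Burkholder and Minkowski, martingale differences $\Xi_j$ with values in $N_0\times N_0$ matrices satisfy
\begin{equation}\label{burk}
\Big\|\sum_j\Xi_j\Big\|_4^2\le C\sum_j\|\Xi_j\|_4^2 .
\end{equation}
The next lemma is a form of Lindeberg's replacement argument.

\begin{lemma}\label{compare}
Let $\bar n$ and $\nu$ be integers depending on $N$, with $\nu\to\infty$ and $\bar n/\nu\to a'<\infty$. For each $N$ let $(\CK_\ell,\CF_\ell)_{0\le\ell\le\bar n}$ be a martingale of positive semidefinite $N_0\times N_0$ matrices, with increments $\Delta_\ell$. If
\begin{equation}\label{H1}
\|\CK_0-\Id\|_4\to0,\qquad\|\Delta_\ell\|_4\le C\nu^{-1/2}\big(1+\max_{j<\ell}\|\CK_j\|_4\big),
\end{equation}
then $\max_\ell\|\CK_\ell\|_4$ is bounded. Suppose in addition that $\sum_\ell e_\ell\to0$, where
\begin{equation}\label{H2}
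e_\ell=\E\sup_{\Theta=\Theta^\top,\ |\Theta|\le1}\Big|\E\big[(\tr\Theta\Delta_\ell)^2\,\big|\,\CF_{\ell-1}\big]-\frac2\nu\tr(\Theta\CK_{\ell-1}\Theta\CK_{\ell-1})\Big| .
\end{equation}
Then $\bZ\CK_{\bar n}^{1/2}\tolaw F^{(a')}$, where $\bZ$ is independent of the martingale.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{burk} and the discrete Gronwall inequality.

Let $\phi(K,\Theta)=e^{-\tr(K\Theta)/2}$. The characteristic function of $\bZ\CK_{\bar n}^{1/2}$ at a $D\times N_0$ matrix $T$ is $\E\phi(\CK_{\bar n},\Theta_0)$, with $\Theta_0=T^\top T$. Define $\Theta_{j+1}=\Theta_j^{1/2}Q_{j+1}\Theta_j^{1/2}$, where the $Q_j$ are Wishart matrices with $\nu$ degrees of freedom and scale $\Id/\nu$, independent of each other and of the martingale. By Lemma \ref{quad}, $(\Theta_j)$ is a martingale, and the conditional variance of $\tr K\Theta_{j+1}$ is $\frac2\nu\tr(K\Theta_jK\Theta_j)$. As in the first claim, for $j\le\bar n$ its $L^4$ norms are bounded and its increments are $O(\nu^{-1/2})$ in $L^4$.

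If $x\ge0$ and $x+y\ge0$, then $|e^{-(x+y)/2}-e^{-x/2}(1-y/2+y^2/8)|\le|y|^3$. Use this to expand both $\phi(\CK_\ell,\Theta_j)$ and $\phi(\CK_{\ell-1},\Theta_{j+1})$ around $(\CK_{\ell-1},\Theta_j)$. The linear terms have mean zero, and the means of the quadratic terms differ by at most $e_\ell\,\E|\Theta_j|^2$. Hence
\[
|\E\phi(\CK_\ell,\Theta_j)-\E\phi(\CK_{\ell-1},\Theta_{j+1})|\le C(e_\ell+\nu^{-3/2}).
\]
Take $j=\bar n-\ell$, sum over $\ell$, and use $\CK_0\to\Id$. This gives
\[
\E\phi(\CK_{\bar n},\Theta_0)-\E\phi(\Id,\Theta_{\bar n})\to0 .
\]

The second expectation does not depend on the martingale. By Lemma \ref{quad}, the hypotheses also hold for the Gram matrices of a network with independent layers, width $\nu$ and $\bar n+1$ hidden layers. For that network, Proposition \ref{BLR} identifies the limit as the characteristic function of $F^{(a')}$.
\end{proof}

\end{document}
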